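# Minimax Estimation of Means of Normal Mixtures: An Elementary Proof of the Chou–Strawderman Theorem

Claude

*Autonomous unpublished manuscript*

Let $X$ be a scale mixture of the normal distributions $N_p(\theta,\sigma^2\Sigma)$, with $\Sigma$ and the law of $\sigma$ known and with $E\sigma^2$, $E\sigma^{-2}$ finite. Chou and Strawderman showed that a solution $g$ of Stein's inequality $\|g\|^2+2\nabla\cdot g\le0$, homogeneous of degree $-1$ and with $\|g\|^2$ unimodal, yields a minimax estimator of $\theta$ under quadratic loss when it is suitably damped. Their proof depends on Anderson's theorem, and through it on the Brunn–Minkowski inequality. A self-contained proof is given in which this geometry is replaced by two changes of variables: one shows that a certain constant $C$ is finite, and the other that $C^2\le C$. The monotonicity of the (absolutely continuous) damping function, used but not assumed in the original, is derived from the hypotheses.

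*Key words and phrases:* minimax estimator, normal scale mixture, quadratic loss, Anderson's inequality.

## 1. INTRODUCTION

Let $\sigma$ have a known distribution on $(0,\infty)$, and suppose that we observe a vector $X\in\mathbb R^p$ with

$$X\mid\sigma\sim N_p(\theta,\sigma^2\Sigma).\tag{1.1}$$

The mean $\theta$ is to be estimated under the loss

$$L(\theta,d)=(d-\theta)'Q(d-\theta).\tag{1.2}$$

Both $\Sigma$ and $Q$ are known and positive definite. Throughout, $E\sigma^2$ and $E\sigma^{-2}$ are finite, $B$ is a square matrix with $B'B=Q$, and

$$Z=(B')^{-1}\Sigma^{-1}X,\qquad a=1/E\sigma^{-2}.$$

Minimax estimators of James–Stein type for such mixtures go back to Strawderman [12] and Berger [2]. For a standard normal error and squared error loss, Stein [11] showed that $X+g(X)$ is minimax for sufficiently regular solutions of $\|g\|^2+2\nabla\cdot g\le0$. Chou and Strawderman [5, Theorem 1] joined these two lines of work. They proved that

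$$\delta(X)=X+B^{-1}\,r\!\left(\frac1{\|g(Z)\|^2}\right)g(Z)\tag{1.3}$$

is minimax under the conditions on $g$ and $r$ listed as (G) and (R) below. The related general criteria surveyed in [3, Section 3] require superharmonicity or allow less shrinkage, and do not contain this theorem.

The difficult step in [5] is to compare the normal probabilities of translates of an arbitrary symmetric convex set. For this they cite and extend Anderson's theorem [1], which rests on the Brunn–Minkowski inequality. Prékopa's theorem could be used instead. Its short proofs combine induction on the dimension with transportation or symmetrization (see [9]). Here the comparison is proved outright in two short paragraphs (Lemma 1), with none of these tools. That is the simplification: the whole theorem then needs only calculus and the basic properties of convex sets and normal vectors.

The statistical outline, which conditions on $\sigma$ and exploits monotonicity in $\sigma$, is that of [12, 2, 5], and the integration by parts is Stein's. The statement of Lemma 1 is Anderson's. Rotating two independent copies to produce symmetric convex slices is a device of Brascamp and Lieb [4]; see also [10] and [6, Section 7]. Applying a best constant to the slices, an idea usually credited to K. Ball, is used by Nakamura and Tsuji [8] and Milman [7], together with Prékopa-type results and the central limit theorem. Removing a crude constant by taking powers is familiar from the tensor power trick. I have not found these ideas combined into the proof of Lemma 1 given here.

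Section 2 proves the theorem, and Section 3 illustrates it.

## 2. THE SUFFICIENT CONDITION FOR MINIMAXITY

Write $\|\cdot\|$ for the Euclidean norm. A function is *almost differentiable* if it is locally absolutely continuous on almost every line parallel to a coordinate axis and its partial derivatives are locally integrable. (The moment conditions of [5] imply this integrability.) A function $h\ge0$ is *unimodal* if every set $\{h\ge u\}$ is convex. As in [5], homogeneity of degree $-1$ includes symmetry: $g(tz)=g(z)/t$ for all real $t\ne0$. Such a $g$ is allowed a null set of poles, at which $\|g\|=\infty$. Inequalities involving derivatives are required only almost everywhere. The hypotheses are as follows.

**(G)** The function $g:\mathbb R^p\to\mathbb R^p$ is almost differentiable and homogeneous of degree $-1$, $\|g\|^2$ is unimodal, and $\|g\|^2+2\nabla\cdot g\le0$.

**(R)** The function $r:(0,\infty)\to[0,a]$ is locally absolutely continuous, $r(y)/y$ is nonincreasing, and $g\cdot\nabla[r(1/\|g\|^2)]\le0$.

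Absolute continuity of $r$ is implicit in [5]; see Remark 1. We begin with the comparison of normal probabilities.

**Lemma 1.** *Let $W$ be a nonsingular normal vector in $\mathbb R^p$ with mean zero, and let $K=-K$ be closed and convex. Then*

$$P(W\in K+y)\le P(W\in K+ty)\qquad(y\in\mathbb R^p,\ 0\le t\le1).$$

**Proof.** After a linear change of variables, $W$ has the standard normal law $\gamma$. Both sides vanish if $K$ has volume zero. Fix $t$, and let $C$ be the supremum of $\gamma(K+y)/\gamma(K+ty)$ over all $y$ and all closed symmetric convex $K\subset\mathbb R^p$ of positive volume.

First, $C$ is finite. Let $x_0$ be the point of $K+y$ nearest the origin, and put $\lambda=(1+t)/2$. By symmetry and convexity, the map $x\mapsto\lambda x-(1-\lambda)x_0$ sends $K+y$ into $K+ty$. On $K+y$ it does not increase the norm, so it does not decrease the normal density. Its Jacobian is $\lambda^p\ge2^{-p}$. Hence $C\le2^p$.

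Next, let $U$ be an independent copy of $W$. The vectors $(W+U)/\sqrt2$ and $(W-U)/\sqrt2$ are independent with law $\gamma$. Both lie in $K+y$ exactly when $W\in K_U+\sqrt2\,y$, where

$$K_u=(\sqrt2K-u)\cap(\sqrt2K+u).$$

Each $K_u$ is closed, symmetric and convex, and does not depend on $y$. Conditioning on $U$ therefore gives

$$\gamma(K+y)^2=E\,\gamma(K_U+\sqrt2\,y)\le C\,E\,\gamma(K_U+\sqrt2\,ty)=C\,\gamma(K+ty)^2.$$

Thus $C^2\le C$, and so $C\le1$. ∎

We record two consequences of (G), leaving aside the trivial case $g=0$ a.e., in which $\delta=X$. The first is that

$$q=1/\|g\|\quad\text{is a seminorm}.$$

Indeed, by homogeneity $q$ is the gauge of the symmetric convex set $\{\|g\|^2\ge1\}$. This set has positive volume and so contains a neighborhood of $0$. In particular, $q$ is Lipschitz.

The second is integration by parts:

$$\int(w\,\nabla\cdot g+g\cdot\nabla w)\,dz=0\tag{2.1}$$

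whenever $w$ is locally Lipschitz off the poles and, for some constant $c$, satisfies $|w|\le ce^{-\|z\|}$ and $\|\nabla w\|\le c(1+\|g\|)e^{-\|z\|}$. To see this, note that the partial derivatives of $g$, and hence $\|g\|^2\le-2\nabla\cdot g$ and $\|g\|$, are locally integrable. Being homogeneous, they are integrable against $e^{-\|z\|}$. So $wg_i$ and $\partial(wg_i)/\partial z_i$ are integrable, and the latter integrates to zero along almost every line in the $i$th direction.

The next lemma supplies a fact that [5] uses without proof. Its main assertion is not needed if $r$ is assumed nondecreasing.

**Lemma 2.** *If (G) and (R) hold and $g$ is not zero a.e., then $r$ is nondecreasing, and $0\le yr'(y)\le a$ a.e.*

**Proof.** Suppose that the cone $S=\{g\cdot\nabla q<0\}$ were null. Take $w=(1-2q)_+e^{-\|z\|}$, so that $g\cdot\nabla w\le w\|g\|$ a.e. Since $w>0$ near the origin, and $\|g\|>2$ wherever $w>0$, (2.1) would give

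$$0\le\int w\left(\|g\|-\tfrac12\|g\|^2\right)dz<0.$$

So $S$ has positive volume. By (R), $2q\,r'(q^2)\,g\cdot\nabla q\le0$. Hence $r'(q^2)\ge0$ a.e. on $S$, and therefore a.e. on some ray in $S$. Along that ray $q^2$ runs through $(0,\infty)$, so $r'\ge0$ a.e. Finally, $yr'(y)\le r(y)\le a$ because $r(y)/y$ is nonincreasing. ∎

**Theorem 1** (Chou and Strawderman). *Let $X$ follow (1.1), with $E\sigma^2$ and $E\sigma^{-2}$ finite. If (G) and (R) hold, the estimator (1.3) is minimax under the loss (1.2).*

**Proof.** Fix $\theta$. Given $\sigma$, the vector $Z$ is normal with mean $\mu=(B')^{-1}\Sigma^{-1}\theta$ and covariance $\sigma^2V$, where $V=(B\Sigma B')^{-1}$. Write $\varphi$ for its density and $E_\sigma$ for the conditional expectation. Put $f=r(q^2)g$ and $h=r(q^2)/q^2$.

By Lemma 2, $\|\nabla[r(q^2)]\|\le2a\|\nabla q\|\,\|g\|$, so (2.1) applies to $w=r(q^2)\varphi$. Since $B(X-\theta)=V^{-1}(Z-\mu)$, it reads

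$$E_\sigma[B(X-\theta)\cdot f(Z)]=\sigma^2E_\sigma[\nabla\cdot f(Z)].$$

Conditions (G) and (R) give $\|f\|^2\le ah$ and $2\nabla\cdot f\le-h$. The conditional risk of $\delta$ minus that of $X$ is therefore

$$\Delta(\sigma)=E_\sigma\big[\|f(Z)\|^2+2\sigma^2\nabla\cdot f(Z)\big]\le\Big(\frac a{\sigma^2}-1\Big)m(\sigma),\tag{2.2}$$

where $m(\sigma)=\sigma^2E_\sigma h(Z)<\infty$.

Let $W\sim N_p(0,V)$ and $T_\sigma=q(W-\mu/\sigma)^2$, so that $q(Z)^2$ is distributed as $\sigma^2T_\sigma$. If $\sigma\le\tau$, Lemma 1 applied to the sets $K=\{q^2\le c\}$ shows that $T_\tau$ is stochastically no larger than $T_\sigma$. Since $r(y)/y$ is nonincreasing and $r$ is nondecreasing,

$$m(\sigma)=E\,\frac{r(\sigma^2T_\sigma)}{T_\sigma}\le E\,\frac{r(\sigma^2T_\tau)}{T_\tau}\le E\,\frac{r(\tau^2T_\tau)}{T_\tau}=m(\tau).$$

The factor $a/\sigma^2-1$ changes from positive to negative at $\sigma=\sqrt a$. Thus (2.2) gives

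$$\Delta(\sigma)\le\Big(\frac a{\sigma^2}-1\Big)m(\sqrt a)\qquad\text{for all }\sigma>0.$$

The right side has mean zero by the definition of $a$. So the risk of $\delta$ is at most that of $X$, which is $\operatorname{tr}(Q\Sigma)E\sigma^2$.

The usual Bayes argument shows that no estimator has a smaller maximum risk. Under the prior $N_p(0,n\Sigma)$, even if $\sigma$ is revealed, the Bayes risk is $\operatorname{tr}(Q\Sigma)E[n\sigma^2/(n+\sigma^2)]$. This increases to $\operatorname{tr}(Q\Sigma)E\sigma^2$ as $n\to\infty$. ∎

**Remark 1.** No smoothness class for $r$ is named in [5], but the risk identity there is applied to $f=r(q^2)g$, which presupposes that $f$ is almost differentiable. This implies the absolute continuity in (R). Choose a coordinate vector $e_i$ with $q(e_i)>0$. Then $r(q^2)=q\|f\|$ is locally absolutely continuous on almost every line parallel to $e_i$. Beyond its last minimum point on such a line, the convex function $q^2$ is a locally bi-Lipschitz map onto $(\min q^2,\infty)$. Lines near the origin make this minimum arbitrarily small.

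**Remark 2.** In a remark following their theorem, Chou and Strawderman propose a variant with coordinatewise unimodality. That variant is a separate statement and is not treated here.

## 3. APPLICATIONS

The following family includes the familiar examples. It also shows why general convex sets are needed in Lemma 1.

**Corollary 1.** *Let $X$ be as in Theorem 1. Let $P$ be an orthogonal projection of rank $k\ge3$, put $Y=PZ$, and let $M$ be a norm with $M\ge\|\cdot\|$. Suppose that $\rho:(0,\infty)\to[0,2(k-2)a]$ is nondecreasing and that $\rho(u)/u$ is nonincreasing. Then*

$$X-\frac{\rho(M(Y)^2)}{\|Y\|\,M(Y)}\,B^{-1}Y\tag{3.1}$$

*is minimax under the loss (1.2).*

**Proof.** With $c=2(k-2)$ and $y=Pz$, take

$$g(z)=-\frac{c\,y}{\|y\|M(y)},\qquad r(u)=\frac{\rho(c^2u)}c.$$

Then $g$ is homogeneous of degree $-1$, and $q=M(y)/c$ is a seminorm. The function $g$ is locally Lipschitz off $\{y=0\}$, with derivatives of order $\|y\|^{-2}$, so it is almost differentiable because $k\ge3$. Euler's identity gives

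$$2\nabla\cdot g=-\frac{c^2}{\|y\|M(y)}\le-\|g\|^2,\qquad g\cdot\nabla q=-\frac1{\|y\|}<0.$$

The two monotonicity conditions on $\rho$ make $r$ locally Lipschitz, with $r'\ge0$. Hence (G) and (R) hold, and Theorem 1 applies. ∎

**Remark 3.** For the Euclidean norm, $P=I$ gives the estimators of Berger [2]. The choice $P=I-\mathbf 1\mathbf 1'/p$, with $p\ge4$, gives shrinkage based on deviations from the average, as in [5, Corollary 3]. When $P=I$ and $M$ varies, every symmetric convex body occurs as a set $\{q\le c\}$. The theorem therefore reaches beyond the cases covered by the noncentral chi-square argument of [12].
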